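# Propagation of Errors for an Interval Exchange with Noise: a Local Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an irreducible interval exchange with Lebesgue-typical lengths. It is perturbed at each step by a symmetric, light-tailed noise with a bounded density and small level $\sigma$, reflected at the ends of the interval. The usual linearized model of propagated errors holds for times $o(\sigma^{-2/3})$. Once time exceeds $\sigma^{-2/3}$ by a power of $\log(1/\sigma)$, we prove that the transition law is approximated in total variation by a rotation plus a Brownian motion on a torus. The dimension $k$ of this torus is the number of rationally independent translations of the map modulo 1. We deduce the size of prediction regions, the order $\sigma^{-2(k+2)/(3k)}$ of the mixing time, and the mixing profile.

**Keywords:** Dynamical System, Small Noise, Interval Exchange, Local Limit Theorem, Invariant Measure.

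## 1 Introduction

A dynamical system with propagated errors is a Markov chain

$$Y_t=\varphi(Y_{t-1})+\sigma\varepsilon_t,\qquad t\ge1. \tag{1.1}$$

To decide how much noise an estimator can tolerate, Blanke, Bosq and Guégan (2003) linearize (1.1) along the unperturbed orbit. They allow $\varphi'$ to be undefined at countably many points, and their Theorem 5.3 singles out the case $\|\varphi'\|_\infty=1$, where errors do not appear to be amplified. For $\varphi'=1$ their model reads

$$Y_t=\varphi^t(Y_0)+\sigma(\varepsilon_1+\dots+\varepsilon_t). \tag{1.2}$$

We determine how errors actually propagate in this case. Suppose that a map of $[0,1)$ has finitely many increasing $C^1$ branches, slope at most 1 and a positive invariant density. Its image has full measure, so it is an interval exchange.

For typical exchanges we show that, after time $\sigma^{-2/3}$, the correct model for the transition density is

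$$p_t(x,y)\simeq\vartheta_{t\sigma^\kappa\Gamma}\big(\Phi(y)-\Phi(x)-t\alpha\big),\qquad \kappa=\frac23\Big(1+\frac2k\Big). \tag{1.3}$$

Here $\vartheta$ is the Gaussian density on the torus $\mathbb T^k$, and $\Phi:[0,1)\to\mathbb T^k$ is explicit. The discontinuities thus turn a scalar noise into a $k$-dimensional Brownian motion. The rotation in (1.3) is absent without noise, since typical exchanges other than rotations are weakly mixing (Avila and Forni, 2007).

Discontinuous rearrangements with diffusion were studied by Ashwin, Nicol and Kirkby (2002), and numerically by Wang and Christov (2018). The scale $\sigma^{-2/3}$ appears in the coarsening model and simulations of Lester, Le Borgne and Heyman (2026). Constantin et al. (2008) and Feng and Iyer (2019) obtain upper bounds on relaxation times from weak mixing, for which Avila, Forni and Safaee (2021) give rates. We know of no limit theorem for (1.1) in this setting.

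The closest rigorous results concern finite chains whose mixing depends on the arithmetic of loop lengths. See Angel, Peres and Wilson (2008), and especially Feng and Gerencsér (2024), who find the mixing order of a biased walk on a cycle with a few random chords. In our problem the loops are created by the noise, and their lengths are return times of $\varphi$. Our proofs adapt the zippered rectangles and eigenvalue criterion of Veech (1982, 1984), space-time Poincaré inequalities as in Albritton et al. (2024), and the martingale approximation of Gordin (1969).

Section 2 describes the model. Section 3 states our assumptions on the lengths and shows that they are typical. Section 4 contains the main theorem, and Section 5 an application to kernel estimation. All proofs are in Section 6.

## 2 The system and the noise

Let $E=[0,1)$. Write $d\ge2$ letters in two rows, top and bottom, and let $\lambda$ belong to the simplex $\Delta=\{\lambda_a>0,\ \sum\lambda_a=1\}$. Cut $E$ into half-open intervals $I_a$ of lengths $\lambda_a$, in the top order. The map $\varphi$ translates them into the bottom order:

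$$\varphi(x)=x+(\Omega\lambda)_a,\qquad x\in I_a .$$

Here $\Omega_{ab}$ equals $1$ if $b$ precedes $a$ in the bottom row only, $-1$ if it does so in the top row only, and $0$ otherwise. Let $S$ be the set of the $d-1$ cut points.

The matrix $\Omega$ is antisymmetric, of rank $2g$ say. With $\mathbf 1=(1,\dots,1)$, set

$$k=\dim(\operatorname{Im}\Omega+\mathbb R\mathbf 1)-1\in\{2g-1,2g\},$$

and define $\kappa$ by (1.3). For rationally independent lengths, $k+1$ is the dimension over $\mathbb Q$ of the span of $1$ and the translations. If $\varphi$ reverses the order of the intervals, then $k=d-1$, so that $\kappa=2,\ 4/3,\ 10/9,\ 1$ for $d=2,3,4,5$.

With $F(u)=\operatorname{dist}(u,2\mathbb Z)$ and $0<\sigma<1$, we study

$$Y_t=F\big(\varphi(Y_{t-1})+\sigma\varepsilon_t\big). \tag{2.1}$$

This is (1.1) for the even, 2-periodic extension of $\varphi$, folded back onto $E$.

**Assumptions A2.1**

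*(i) The rows are irreducible: for $1\le j<d$, their first $j$ letters do not form the same set.*

*(ii) The $\varepsilon_t$ are i.i.d. and independent of $Y_0$, with variance 1 and an even density bounded by a constant times $(1+|u|)^{-5}$.*

These assumptions are in force throughout. They cover Gaussian, Laplace and uniform noises. Lebesgue measure is invariant for (2.1). We write $\mathrm P,\mathrm E$ for the stationary chain, $\mathrm P_x,\mathrm E_x$ when $Y_0=x$, and $p_t(x,\cdot)$ for the density of $Y_t$ under $\mathrm P_x$. Positive constants $c,C,C_0$ depend only on $d$ and the law of $\varepsilon_1$.

## 3 Towers and typical lengths

We recall Rauzy induction (see Viana, 2006). Start from the lengths $\lambda$ and the heights $\mathbf 1$. At each step, compare the last letters of the two rows. The one with the greater length, $w$, wins and the other, $l$, loses. Subtract the length of $l$ from that of $w$, and add the height of $w$ to that of $l$. In the row where $l$ was last, move it just after $w$.

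This preserves irreducibility, and continues indefinitely for rationally independent lengths. After any number of steps, the lengths $\ell$, heights $h$ and matrix $\Omega'$ satisfy

$$h=B\mathbf 1,\qquad\lambda=B^T\ell,\qquad\Omega'=B\Omega B^T,\qquad B\in SL_d(\mathbb Z).$$

The new exchange, with intervals $J_a$, is the first return map of $\varphi$ to $J=[0,\sum\ell_a)$. The *floors* $\varphi^j(J_a)$, $0\le j<h_a$, form the *tower* $a$. The floors of all towers are intervals partitioning $E$. Each lies in a single $I_b$, and exactly $B_{ab}$ floors of tower $a$ lie in $I_b$. We put $\operatorname{lev}(x)=j$ on $\varphi^j(J_a)$.

Let $H$ be the power of 2 with $H\le\sigma^{-2/3}<2H$. We stop the induction as soon as $\max h_a>H$, so that $\max h_a\le2H$. Let $K\ge2$.

**Assumptions A3.1**

*The $\lambda_a$ are rationally independent, and*

*(i) $\min h_a\ge H/K$;*

*(ii) $|\langle n,\ell\rangle|\ge1/(KH)$ for all $n\in\mathbb Z^d$ with $0<|n|_\infty\le2$;*

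*(iii) $\operatorname{dist}(p,\mathbb Rh)\ge K^{-1}H^{-1/k}$ for all $p\in\mathbb Z^d\setminus\mathbb Zh$.*

**Proposition 3.1**

*For all $\sigma$ and $K$, the set of $\lambda\in\Delta$ violating A3.1 has normalized Lebesgue measure at most $CK^{-1/(4d)}$. Almost every $\lambda$ satisfies A3.1 for all small $\sigma$, with $K=(\log(1/\sigma))^{8d}$.*

Results under A3.1 can therefore be read in two ways. They hold with constants independent of $\sigma$ outside a set of lengths, depending on $\sigma$, of arbitrarily small measure. They also hold for almost every fixed exchange with logarithmic factors.

## 4 Propagation of errors

### 4.1 Short times

**Proposition 4.1**

*For every $\lambda$, the stationary chain satisfies (1.2) at all times up to $t$ with probability at least $1-2d\,\sigma t^{3/2}$.*

### 4.2 Long times

Let $\vartheta_\Gamma$ be the density on $\mathbb T^k=\mathbb R^k/\mathbb Z^k$ of the centered Gaussian law with covariance $\Gamma$.

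**Theorem 4.1**

*Suppose that A3.1 holds and $\sigma\le K^{-C_0}$. There exist $\alpha\in\mathbb T^k$ and a symmetric matrix $\Gamma$, with eigenvalues in $[K^{-C},K^C]$, such that $\Phi(x)=\operatorname{lev}(x)\,\alpha$ has the following properties.*

*(1) The image of Lebesgue measure under $\Phi$ can be coupled with Haar measure at distance at most $K^C\sigma^{2/(3k)}$.*

*(2) For every $x\in E$ and every*

$$t\ge\big(K\log(1/\sigma)\big)^{C}\sigma^{-2/3}, \tag{4.1}$$

*we have*

$$\int_E\Big|p_t(x,y)-\vartheta_{t\sigma^\kappa\Gamma}\big(\Phi(y)-\Phi(x)-t\alpha\big)\Big|\,dy\le(t\sigma^{2/3})^{-c}.$$

For fixed $K$, Proposition 4.1 and Theorem 4.1 describe all times except those within a logarithmic factor of $\sigma^{-2/3}$. The matrix $\Gamma$ is a rescaled asymptotic covariance of the numbers of passages through the towers. It depends on $\lambda$ and $\sigma$, and we do not identify its limiting distribution.

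### 4.3 Prediction and loss of memory

**Corollary 4.1**

*Under the assumptions of Theorem 4.1 and (4.1), the smallest measure of a set $A$ with $\mathrm P_x(Y_t\in A)\ge1/2$ is, for every $x$, within a factor $K^C$ of $\min\{1,(t\sigma^\kappa)^{k/2}\}$.*

The linearized model predicts $\sigma\sqrt t$. For $t\le\sigma^{-\kappa}$ this is too small by the factor $(t\sigma^{2/3})^{(k-1)/2}$. The exponent $2/3$ in Proposition 4.1 is therefore sharp when $k\ge2$.

**Corollary 4.2**

*Under the same assumptions, for every $x$,*

$$\Big|\int_E|p_t(x,y)-1|\,dy-\int_{\mathbb T^k}|\vartheta_{t\sigma^\kappa\Gamma}-1|\Big|\le(t\sigma^{2/3})^{-c}.$$

*In particular the total variation mixing time lies between $K^{-C}\sigma^{-\kappa}$ and $K^C\sigma^{-\kappa}$.*

For fixed $K$ and $s>0$, the total variation distance at time $s\sigma^{-\kappa}$ stays away from both 0 and 1 as $\sigma\to0$. So there is no cut-off in this regime, which differs from the lattice regime simulated by Wang and Christov (2018).

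## 5 Kernel estimation

Let $W$ be a bounded density supported in $[-1,1]$, let $0<b\le\min(x,1-x)$, and set

$$\hat f_n(x)=\frac1{nb}\sum_{t=0}^{n-1}W\Big(\frac{x-Y_t}b\Big).$$

Since the invariant density is $1$, there is no bias, and the risk measures the effect of dependence.

**Theorem 5.1**

*If A3.1 holds and $\sigma\le K^{-C_0}$, the stationary chain satisfies*

$$\mathrm E\big(\hat f_n(x)-1\big)^2\le K^C\|W\|_\infty\Big(\frac1{nb}+\frac1{n\sigma^{2/3}}\Big).$$

For fixed $K$ and $b=n^{-1/5}$, the classical rate $n^{-4/5}$ thus holds whenever $n^{-3/10}\le\sigma\le K^{-C_0}$. Blanke, Bosq and Guégan (2003) require $\sigma=O(n^{-13/10})$, and their bound contains a term $c_n/n^2$. That term does not tend to zero here: the laws of pairs of unperturbed states are carried by graphs, so their coefficient $c_n$ equals $2n(n-1)$.

## 6 Proofs

### 6.1 Proof of Proposition 3.1

A *path* is a sequence of Rauzy steps up to the stopping time.

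**Lemma 6.1**

*Paths are coded injectively by a label and a vector $\tau\in\mathbb Z^d$ with $|\tau|_\infty\le2H+1$. The label ranges over a finite set depending only on $d$. It determines $\Omega'$ and a vector $\nu\in\{0,\pm1\}^d$ such that $h=\nu-\Omega'\tau$.*

*Proof.* Add a letter $*$, first in the top row and last in the bottom row. Whenever $*$ is last in a row, insert a step in which it loses. By irreducibility it is then last in neither row, and the next original step can be performed. After an original step it is last in at most one row. The label is the final pair of extended rows.

Start with $\tau_*=1$ and all other $\tau_a=0$, and replace $\tau_w$ by $\tau_w-\tau_l$ at each step. We claim that the sums of $\tau$ over nonempty proper initial segments are always $\ge1$ in the top row and $\le0$ in the bottom row. This holds initially.

Let $X$ be the total sum before a step. If the top letter wins, then $X-\tau_w\ge1$ and $X-\tau_l\le0$, so $\tau_w-\tau_l\le-1$. The only new proper initial sum is the bottom sum ending at $w$, which is therefore negative. The new total is $X-\tau_l\le0$. If the bottom letter wins, the same argument gives a new top sum $\ge1$ and a new total $\ge1$. This proves the claim.

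The new total reveals which row won. The winner is last in that row, and the loser follows it in the other, so each step can be undone.

Let $\tilde\Omega$ be the matrix of the extended rows. By the rule $\Omega'=B\Omega B^T$, the vector $-\tilde\Omega\tau$ evolves as heights do. Since $*$ never wins, $\tau_*$ remains 1 and this vector equals $h$ on the original letters. This gives $h=\nu-\Omega'\tau$. The sum of the coordinates of $-\tilde\Omega\tau$ increases at every step, so the initial state never recurs. Hence the coding is injective.

Finally, $h_a$ is the top sum before $a$ minus the bottom sum before $a$. By the claim these sums lie in $[0,2H]$ and $[-2H,0]$. Each original letter is followed by another in at least one row, possibly with $*$ in between. Thus $|\tau_a|\le2H+1$. ∎

It follows that the space

$$V=\operatorname{Im}\Omega'+\mathbb Rh=B(\operatorname{Im}\Omega+\mathbb R\mathbf 1) \tag{6.1}$$

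has dimension $k+1$ and belongs to a finite list depending only on $d$.

Now take $\lambda$ uniform on $\Delta$. Since $\det B=1$, a path has probability $\prod h_a^{-1}$, and given the path, $(h_a\ell_a)_a$ is uniform on $\Delta$. Put $A=K^{1/(2d)}$.

**Study of (i).** We use Theorem 5.4 of Avila, Gouëzel and Yoccoz (2006), with initial heights $\mathbf 1$. It states that, for integers $0\le i\le j$ and any letter $a$, the probability that at some step $\max h>2^j$ and $h_a<2^{j-i}$ is at most $C(i+1)^C2^{-i}$. Hence $\min h_a<H/A$ has probability at most $CA^{-1/2}$.

**Study of (ii).** Given the path, $\langle n,\ell\rangle$ is an affine function of a uniform point of $\Delta$. Its modulus at some vertex is at least $1/(2H)$. So (ii) fails with probability at most $C/K$.

**Study of (iii).** Fix a label and put $\epsilon=K^{-1}H^{-1/k}$. We count the paths with $\min h_a\ge H/A$ that violate (iii). The vector $h$ is determined by $2g$ of its coordinates; let $h_b$ be one of them. Each $h$ comes from at most $CH^{d-2g}$ vectors $\tau$.

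There are $p\notin\mathbb Zh$ and $\theta\in[0,1)$ with $|p-\theta h|<\epsilon$. The integers $m_a=h_ap_b-h_bp_a$ satisfy $|m_a|\le4H\epsilon$. They are not all zero, because $h=B\mathbf 1$ is primitive. Therefore $q=\gcd(h_b,p_b)$ satisfies $1\le q\le4H\epsilon$.

Given $(h_b,p_b)$, each $m_a$ takes at most $12H\epsilon/q$ values. Each value determines $h_a$ modulo $h_b/q$, leaving at most $3Aq$ choices. So each $h_a$ takes at most $36AH\epsilon$ values.

There are at most $CH^2$ pairs $(h_b,p_b)$. If $k=2g$, we can say more. Fix an integer vector $z\perp\operatorname{Im}\Omega'$ with $\langle z,\nu\rangle\ne0$. Then $|\langle z,p\rangle|\le C$ and

$$\big|\langle z,\nu\rangle p_b-\langle z,p\rangle h_b\big|=\Big|\sum z_am_a\Big|\le CH\epsilon,$$

which leaves at most $CH^2\epsilon$ pairs.

In both cases the number of paths is at most

$$CH^2\epsilon^{k+1-2g}(AH\epsilon)^{2g-1}H^{d-2g}=CA^{2g-1}K^{-k}H^d .$$

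Each has probability at most $(A/H)^d$, so their total probability is at most $C/A$. This proves the first assertion. The second follows from the Borel–Cantelli lemma with $H=2^j$ and $K=j^{8d}$. ∎

### 6.2 Proof of Proposition 4.1

Let $Z_j=\sigma(\varepsilon_1+\dots+\varepsilon_j)$. By induction, (1.2) holds up to time $t$ if $|Z_j|<\operatorname{dist}(\varphi^jY_0,S\cup\{0,1\})$ for $1\le j\le t$. The point $\varphi^jY_0$ is uniform and independent of $Z_j$. So the $j$-th condition fails with probability at most $2d\,\mathrm E|Z_j|\le2d\sigma\sqrt j$. ∎

### 6.3 Auxiliary results

From now on A3.1 holds and $\sigma\le K^{-C_0}$, with $C_0$ large. We write $a\lesssim b$ or $a=O_K(b)$ for $|a|\le K^Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The $L^2$ norm is $\|\cdot\|$. Put

$$L=\log\frac1\sigma,\qquad\rho=\frac1{10KH},\qquad M=\Big\lfloor\frac H{800K^2}\Big\rfloor .$$

Then $M\asymp H$, $2M\le\min h_a$ and $1/8<\sigma^2H^3\le1$. Also $10\rho\le\ell_a\le|J|\le K/H$. Note that $M+1$ consecutive points of an orbit of $\varphi$ lie in distinct floors.

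#### 6.3.1 Orbits near the cut points

By Keane (1975), irreducibility and rational independence exclude $\varphi^n\beta=\beta'$ for $\beta,\beta'\in S$ and $n\ge1$. By reflection, the same holds for the left-continuous version of $\varphi$. Irreducibility also gives $\varphi^{-1}(0)\in S$.

**Lemma 6.2**

*(a) If $n\ge1$ and both $x$ and $\varphi^nx$ are at distance less than $5\rho$ from $S$, then $n>\min h_a$.*

*(b) An interval $I=[x,x+2\rho)\subset E$ is translated by each of $\varphi^0,\dots,\varphi^M$, or by each of $\varphi^0,\dots,\varphi^{-M}$. No point lies in more than two of these $M+1$ images.*

*Proof.* (a) Take $n$ minimal and suppose $n\le\min h_a$. Write $x=\beta+u$ and $\varphi^nx=\beta'+u'$, with $\beta,\beta'\in S$ and $|u|,|u'|<5\rho$. These points lie in floors having $\beta$ and $\beta'$ as endpoints. Their projections to the bases of their towers are thus $u$ and $u'$ plus partial sums of $\ell$.

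The orbit returns to $J$ at most once in $n$ steps, so the two projections differ by $0$ or by a coordinate of $\Omega'\ell$. Hence $u'-u$ is an integer combination of the $\ell_a$ with coefficients in $[-2,2]$. By A3.1(ii), $u=u'$. By minimality of $n$, the segment between $\beta$ and $x$ is not cut on the way. A one-sided orbit of $\beta$ therefore reaches $\beta'$, contradicting Keane's result.

(b) Suppose both alternatives fail. For some $i,j<M$, the interval $\varphi^jI$ meets $S$, and $\varphi^{-i}I$ contains a point of $\varphi(S\cup\{0\})\subset\varphi(S)\cup\varphi^2(S)$. Then a point of $S$ comes back within $2\rho$ of $S$ in at most $2M$ steps, contradicting (a).

The left endpoints of the images lie in distinct floors, and an interval of length $2\rho$ meets at most two floors. This gives the last assertion. ∎

#### 6.3.2 Counting passages through the towers

Let $(e_a)$ be the canonical basis. Put $\chi=B^{-T}e_a$ on $I_a$, and $G(x)=\sum_{j=1}^{\operatorname{lev}(x)}\chi(\varphi^{-j}x)$. For any sequence of points define

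$$N(y_0,\dots,y_t)=G(y_0)+\sum_{j<t}\chi(y_j)-G(y_t)\in\mathbb Z^d .$$

This is additive under concatenation. The sum of $\chi$ along tower $a$ is $e_a$, so on a true orbit $N$ counts the exits from the top of each tower. Let $N_t=N(Y_0,\dots,Y_t)$. Since $\langle\chi,h\rangle=1$ and $\int\chi=\ell$,

$$\langle N_t,h\rangle=t+\operatorname{lev}(Y_0)-\operatorname{lev}(Y_t),\qquad\mathrm EN_t=t\ell. \tag{6.2}$$

**Lemma 6.3**

*Uniformly in $x$:*

*(a) $\mathrm E_x|N_t|^3\lesssim1$ for $t\le M$;*

*(b) $\sum_{t\le M}\mathrm P_x(Y_t\in I)\lesssim1+H|I|$ for every interval $I$.*

*Proof.* We first show that

$$|G(x)-G(y)|\lesssim1+H|x-y|. \tag{6.3}$$

It suffices to bound the jump of $G$ at a common endpoint $z$ of two floors. Suppose the forward orbit of $z$ avoids $S$, and hence $0$. It reaches the interior of $J$ at some time $n\le2H$. Points near $z$ have the same itinerary up to that time and also reach $J$, where $G=0$. The jump is thus a difference of two values of $N$ on true orbits of length $n$, each of norm at most $1+2K$. If the forward orbit meets $S$, the strict backward orbit avoids $S\cup\{0\}$, and we argue backwards.

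Let $T_0=0$, and let $T_{i+1}$ be the first $t>T_i$ with $|Z_t-Z_{T_i}|\ge\rho/2$. Kolmogorov's inequality gives $\mathrm P(T_1\le M)\le4\sigma^2M/\rho^2\le1/2$. So the number $\mathcal N$ of indices $i\ge1$ with $T_i\le M$ satisfies $\mathrm P(\mathcal N\ge i)\le2^{-i}$.

We claim that each run $[T_i,T_{i+1}-1]\cap[0,M]$ splits into at most two pieces with the following property. On each piece the chain stays within $2\rho$ of the true orbit of its starting point, and has the same itinerary except possibly at the last point.

If $\operatorname{dist}(y,S)>\rho$, irreducibility gives $\varphi(y)\in(\rho,1-\rho)$, so an error smaller than $\rho$ is not reflected. Errors therefore simply add up until the true orbit first comes within $3\rho$ of $S$. At that time the chain is at a point $x'$ within $4\rho$ of $S$, and we start the second piece there. By Lemma 6.2(a), the next $M$ iterates of $x'$ stay $5\rho$ away from $S$. The first error is smaller than $\rho$ even if reflected, and the later ones add up to less than $\rho$. This proves the claim.

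By (6.3), each piece contributes $O_K(1)$ to $N_t$, and the step ending at $T_i$ contributes $O_K(1+H\sigma|\varepsilon_{T_i}|)$. Hence

$$|N_t|\lesssim1+\mathcal N+\sum_{j\le M}X_j,\qquad X_j=H\sigma|\varepsilon_j|\,1_{\{H\sigma|\varepsilon_j|>1\}}.$$

The $X_j$ are independent, with $\mathrm EX_j\le\mathrm EX_j^2\le\mathrm EX_j^3\le C/H$. This gives (a).

For (b), the $2\rho$-neighbourhood of $I$ meets $O_K(1+H|I|)$ floors. The true orbit attached to a piece visits each of them at most once. ∎

#### 6.3.3 An energy inequality

Densities evolve by $\Pi f=Q(f\circ\varphi^{-1})$, where $Qf(x)=\mathrm Ef(F(x+\sigma\varepsilon_1))$. The operator $Q$ multiplies $\cos(\pi jx)$ by $\phi_j=\mathrm E\cos(\pi j\sigma\varepsilon_1)$. By A2.1(ii), both $1-\phi_j$ and $1-\phi_j^2$ are comparable to $\min(1,\sigma^2j^2)$.

Put $D(f)=\|f\|^2-\|Qf\|^2$. Expansion in cosines gives $D(Qf)\le D(f)$ and, for Lipschitz $\psi$,

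$$|\langle Qf-f,\psi\rangle|\le C\sigma\|\psi'\|\,D(f)^{1/2}.$$

Let $\psi_I$ be the triangular probability density on an interval $I$. Call a family of intervals *sparse* if no point lies in more than two of them. Take for $\psi$ a linear combination of the $\psi_I$. By duality, for a sparse family of intervals of length $\rho$,

$$\sum_I\langle Qf-f,\psi_I\rangle^2\le C\sigma^2\rho^{-3}D(f)\lesssim D(f). \tag{6.4}$$

Cutting the cosine series at $j=1/\sigma$ gives $f=u+w$ with $\sigma^2\|u'\|^2+\|w\|^2\le CD(f)$. Apply Poincaré's inequality to $u$. For a sparse family of intervals of length at most $K/H$, with $\bar f_I$ the mean on $I$, we get

$$\sum_I\int_I(f-\bar f_I)^2\lesssim HD(f). \tag{6.5}$$

For $s\in\mathbb Z$, let $|s|_h=\min\{|n|_1:\ n\in\mathbb Z^d,\ \langle n,h\rangle=s\}$.

**Lemma 6.4**

*There is a linear form $R$ on $L^2$ with the following property. For $f\in L^2$, put $f_n=\Pi^nf$, $R_n=R(f_n)$, $\mathcal D=\|f\|^2-\|f_{12H}\|^2$ and*

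$$\omega(s)=\sum_{5H<n\le8H}(R_{n+s}-R_n)^2.$$

*Then:*

*(a) $\sum_{3H<n\le10H}R_n^2\lesssim H\|f\|^2$;*

*(b) $\omega(s)\lesssim|s|_h^2\,H\mathcal D$ for $|s|\le2H$;*

*(c) $\|f_n-R_{n-\operatorname{lev}(\cdot)}\|^2\lesssim\mathcal D$ for some $n\in(7H,8H]$.*

*Proof.* Let $D_n=D(f_{n-1}\circ\varphi^{-1})$. Then $\sum_{n=1}^{12H}D_n=\mathcal D$ and $D(f_n)\le D_n$. For intervals of length $\rho$, put $A_n(I)=\langle f_n,\psi_I\rangle$.

*Motion along orbits.* Suppose that $I,\varphi I,\dots,\varphi^jI$ are translates of $I$ forming a sparse family, with $j\le2H$. Each difference $A_{n+1}(\varphi^{i+1}I)-A_n(\varphi^iI)$ is one of the scalar products in (6.4) for $f_n\circ\varphi^{-1}$. Telescoping and the Cauchy–Schwarz inequality give

$$\sum_{0\le n\le12H-j}\big(A_{n+j}(\varphi^jI)-A_n(I)\big)^2\lesssim H\mathcal D. \tag{6.6}$$

*Motion across orbits.* Write $a_n\approx b_n$ if $\sum_{3H<n\le10H}(a_n-b_n)^2\lesssim H\mathcal D$. Let $I,I'$ lie in an interval $\tilde I$ of length $2\rho$. Suppose the forward alternative of Lemma 6.2(b) holds for $\tilde I$; otherwise replace $i$ by $-i$ below. For $1\le i\le M$,

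$$\big(A_{n+i}(\varphi^iI)-A_{n+i}(\varphi^iI')\big)^2\le\frac C\rho\,\inf_{a\in\mathbb R}\int_{\varphi^i\tilde I}(f_{n+i}-a)^2 .$$

Sum over $n$ and average over $i$. By (6.5) the result is $\lesssim H\mathcal D/(M\rho)\lesssim H\mathcal D$. With (6.6) this gives $A_n(I)\approx A_n(I')$. Since $|J|\le10K^2\rho$, chaining extends this to any two intervals of length $\rho$ in $J$.

*Definition of $R$.* Choose $I^a\subset J_a$ of length $\rho$ for each $a$. Let $b$ be a tallest tower, and put

$$R_n=\frac1{h_b}\sum_{j<h_b}A_{n+j}(\varphi^jI^b).$$

Assertion (a) follows from Jensen's inequality and $A_n(I)^2\le(2/\rho)\int_If_n^2$, because the $\varphi^jI^b$ are disjoint. The two motions give $R_n\approx A_n(I)$ for every $I\subset J$ of length $\rho$.

*Proof of (b).* Apply (6.6) to $I^a$ with $j=h_a$. Since $\varphi^{h_a}I^a\subset J$, we get $\sum(R_{n+h_a}-R_n)^2\lesssim H\mathcal D$, the sum being over $n$ with $n$ and $n+h_a$ in $(3H,10H]$.

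Write $s$ as a sum of $|s|_h$ steps $\pm h_a$. Order them so as to step in the direction of $0$ as long as both signs remain. All partial sums then lie in $[-2H,2H]$, and the triangle inequality in $\ell^2$ gives (b).

*Proof of (c).* On the floor $\varphi^jJ_a$, write

$$f_n-R_{n-j}=\big(f_n-A_n(\varphi^jI^a)\big)+\big(A_n(\varphi^jI^a)-R_{n-j}\big).$$

By (6.5) and $\ell_a\lesssim\rho$, the first term has squared norm $\lesssim HD_n$ on $E$. For each floor, the squares of the second term, summed over $n\in(7H,8H]$, are $\lesssim H\mathcal D$. Averaging over these $n$ proves (c). ∎

Each level has measure at most $K/H$. The variance of $R_{n-\operatorname{lev}(\cdot)}$ is therefore $\lesssim H^{-2}\sum_{|s|\le2H}\omega(s)$. For $f$ with mean zero, (c) gives

$$\|f\|^2\le\mathcal D+\|f_n\|^2\lesssim\mathcal D+H^{-1}\max_{|s|\le2H}\omega(s). \tag{6.7}$$

Applying (a) to $\Pi f-f$ gives $\omega(s)\lesssim H^3\|\Pi f-f\|^2$. Also $\mathcal D\le24H\|f\|\,\|\Pi f-f\|$. So (6.7) implies $\|f\|\lesssim H\|\Pi f-f\|$. Applied to partial sums, this yields

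$$\Big\|\sum_{j<n}\Pi^jf\Big\|\lesssim H\|f\|\qquad\text{for all }n,\text{ if }\int f=0. \tag{6.8}$$

#### 6.3.4 Additive functionals

**Lemma 6.5**

*Let $U_n=\sum_{j=1}^nu(Y_{j-1},Y_j)$ with $\mathrm EU_1=0$.*

*(a) If $\mathrm EU_n^2\le a^2$ for $n\le M$, then $\mathrm EU_t^2\lesssim(1+t/H)a^2$ for all $t$.*

*(b) There is $t_1\lesssim HL$, independent of $u$, with the following property. If $|\mathrm E_xU_n|\le a$ for all $x$ and $n\le t_1$, there is a function $\gamma$ with $|\gamma|\le2a$ such that $\mathrm E_xU_n=\gamma(x)-\mathrm E_x\gamma(Y_n)$ for all $x$ and $n$.*

*Proof.* (a) Let $V_i=U_{i+M}-U_i$. Then $\sum_{i<t}V_i=\sum_{j<M}(U_{t+j}-U_j)$, so $M^{-1}\sum_{i<t}V_i$ is within $2a$ of $U_t$ in $L^2$.

For $n\ge M$, the Markov property gives $\mathrm EV_iV_{i+n}=\langle\Pi^{n-M}u_1,u_2\rangle$. Here $u_1$ and $u_2$ are the conditional means of $V_0$ given $Y_M$ and given $Y_0$. They have mean zero and norm at most $a$. The other covariances are at most $a^2$. By (6.8), $\mathrm E(\sum_{i<t}V_i)^2\lesssim tHa^2$, which proves (a).

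(b) By (6.8), for some $n\lesssim H$ the operator $\bar\Pi=n^{-1}\sum_{j<n}\Pi^j$ has norm at most $1/2$ on functions with mean zero. Since $p_1\le C/\sigma$, we have $\|\bar\Pi^qp_1(x,\cdot)-1\|\le1/2$ for all $x$, with $q\le CL$. This is the density of the chain at an independent random time bounded by some $t_1\lesssim HL$.

For fixed $\sigma$, $Q$ is a strict contraction on functions with mean zero. So $\gamma(x)=\lim_n\mathrm E_xU_n$ exists, is bounded, has mean zero and satisfies the stated identity. At the random time, that identity gives $\sup|\gamma|\le a+\frac12\sup|\gamma|$. ∎

### 6.4 Proof of Theorem 4.1

#### 6.4.1 Construction of the torus

For each space $V$ in the finite list (6.1), fix a $d\times(k+1)$ matrix $\mathsf V$ whose columns are a basis of $V\cap\mathbb Z^d$. Then $\mathsf V^T$ maps $\mathbb Z^d$ onto $\mathbb Z^{k+1}$. Write $h=\mathsf Vv$, where $v$ is primitive and $|v|\asymp H$. Put

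$$\mathcal L=\mathbb Z^{k+1}\cap v^\perp,\qquad\mathbb X=v^\perp/\mathcal L .$$

We give $\mathbb X$ its Haar probability and its Euclidean distance, and write $|z|$ for the distance from $z$ to $0$.

The dual lattice $\mathcal L^*$ is the orthogonal projection of $\mathbb Z^{k+1}$ on $v^\perp$. Its covolume is $1/|v|$, and by A3.1(iii) its nonzero vectors have length $\gtrsim H^{-1/k}$. By Minkowski's second theorem (Cassels, 1959), it has a basis of vectors of length $\lesssim H^{-1/k}$. In view of the covolume, all singular values of this basis are $\asymp H^{-1/k}$. Hence

$$\text{there is a linear isomorphism }\mathbb X\to\mathbb T^k\text{ multiplying distances by }\asymp H^{-1/k}. \tag{6.9}$$

Let $m=\mathsf V^T\ell$, so that $\langle m,v\rangle=1$ and $|m|\lesssim1/H$. The projection $\operatorname{pr}(n)=n-\langle n,v\rangle m$ onto $v^\perp$ has norm $\lesssim1$ and fixes $\mathcal L$. Since $\mathbb Z^{k+1}/\mathcal L\simeq\mathbb Z$, there is $\alpha\in\mathbb X$ with

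$$\operatorname{pr}(n)=-\langle n,v\rangle\alpha\quad\text{in }\mathbb X,\qquad n\in\mathbb Z^{k+1}.$$

Put $\Phi=\operatorname{lev}(\cdot)\,\alpha$ and $\zeta_t=\operatorname{pr}(\mathsf V^TN_t)$. By (6.2), $\zeta$ is a centered additive functional with values in $v^\perp$, and

$$\Phi(Y_t)=\Phi(Y_0)+t\alpha+\zeta_t\quad\text{in }\mathbb X. \tag{6.10}$$

Given $s$, choose $n$ with $\langle n,v\rangle=s$ and $|\operatorname{pr}(n)|=|s\alpha|$. Then $n=\operatorname{pr}(n)+sm$, and lifting $n$ to $\mathbb Z^d$ shows that

$$|s|_h\lesssim1+|s\alpha|\lesssim H^{1/k},\qquad|s|\le2H. \tag{6.11}$$

#### 6.4.2 Proof of (1)

The point $\alpha_a=\alpha+\operatorname{pr}(\mathsf V^Te_a)/h_a$ satisfies $h_a\alpha_a=0$ in $\mathbb X$. Moreover $|j\alpha-j\alpha_a|\lesssim1$ for $|j|\le CH$.

Every $z\in v^\perp$ is within distance $C$ of some $n\in\mathbb Z^{k+1}$. Then $|z-\operatorname{pr}(n)|\lesssim1$ and $|\langle n,v\rangle|\le CH$. So the finite group generated by $\alpha_a$ is $K^C$-dense in $\mathbb X$. Its Voronoi cells have equal measure.

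It follows that the uniform law on $(j\alpha)_{0\le j<h_a}$ can be coupled with Haar measure at distance at most $r_0=K^C$. The image of Lebesgue measure under $\Phi$ is a mixture of these laws. With (6.9), this proves (1).

We record a consequence. Let $\Theta_\Lambda$ be the Gaussian density on $\mathbb X$ with covariance $\Lambda\ge r^2\mathrm{Id}$, where $r\ge r_0$. Then

$$\sup_{|u|\le r_0}|\Theta_\Lambda(z+u)-\Theta_\Lambda(z)|\le C\frac{r_0}r\Theta_{2\Lambda}(z),\qquad\Big(1+\frac{|z|^2}{\|\Lambda\|}\Big)\Theta_\Lambda(z)\le C\Theta_{2\Lambda}(z).$$

Both inequalities hold in Euclidean space and are preserved by periodization. Also $\|\Theta_{2\Lambda}\|\le\|\Theta_\Lambda\|$. Hence, for any translate $\mu$ of the laws just coupled,

$$\begin{aligned}
&\int\Theta_\Lambda\,d\mu=1+O_K(1/r),&&\int\Theta_\Lambda^2\,d\mu=\|\Theta_\Lambda\|^2\big(1+O_K(1/r)\big),\\
&\int|z|^2\Theta_\Lambda\,d\mu\le C\|\Lambda\|,&&\int|\Theta_\Lambda-1|\,d\mu=\int_{\mathbb X}|\Theta_\Lambda-1|+O_K(1/r).
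\end{aligned} \tag{6.12}$$

#### 6.4.3 Study of the characteristic function

Fix $\xi\in v^\perp$ with $|\xi|\le1$. By Lemma 6.3(a), Lemma 6.5(b) applies to $U=\langle\xi,\zeta\rangle$ with $a\lesssim L|\xi|$. Thus $\mathcal M_n=U_n+\gamma(Y_n)-\gamma(Y_0)$ is an additive martingale, and

$$(\mathrm E_x|\mathcal M_n|^3)^{1/3}\lesssim(L+n/H)|\xi|.$$

Define the quadratic form $\Sigma(\xi)=\mathrm E\mathcal M_1^2=\lim\mathrm EU_n^2/n$. Lemma 6.5(a) gives $\Sigma(\xi)\lesssim|\xi|^2/H$.

Next apply Lemma 6.5(b) to $\sum_{j\le n}\big((\mathcal M_j-\mathcal M_{j-1})^2-\Sigma(\xi)\big)$, with $a\lesssim L^2|\xi|^2$. For all $x$ and $n$ we obtain

$$\mathrm E_x\mathcal M_n^2=n\Sigma(\xi)+O_K(L^2|\xi|^2).$$

So for $q\ge L$ and $n\le qH$, Taylor's formula gives, uniformly in $x$,

$$\mathrm E_xe^{i\mathcal M_n}=e^{-n\Sigma(\xi)/2}+O_K(L^2|\xi|^2+q^3|\xi|^3).$$

By the Markov property, these errors add over consecutive blocks. Put $\delta=1/(12(k+3))$. For $T\ge L^6$, take $q=\lceil T^{1/6}\rceil$ and use at most $1+T/q$ blocks. Since $|U_n-\mathcal M_n|\lesssim L|\xi|$, we get

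$$\big|\mathrm E_xe^{i\langle\xi,\zeta_n\rangle}-e^{-n\Sigma(\xi)/2}\big|\lesssim L^2T^{3\delta-1/6}\qquad\text{for }n\le TH,\ |\xi|\le T^{\delta-1/2}. \tag{6.13}$$

#### 6.4.4 Study of the covariance

By (6.7), Lemma 6.4(b) and (6.11), $\|f\|^2\lesssim H^{2/k}\mathcal D$ for $f$ with mean zero. Hence there is an integer $T_0\asymp H^{2/k}$ such that $\Pi^{T_0H}$ has norm at most $1/4$ on such functions.

Let $\xi\in2\pi\mathcal L^*$ be nonzero, with $|\xi|\le T_0^{\delta-1/2}$. The coupling gives $|\int e^{i\langle\xi,\Phi\rangle}|\le r_0|\xi|$. By (6.10),

$$\big|\mathrm Ee^{i\langle\xi,\zeta_{T_0H}\rangle}\big|\le\tfrac14+r_0^2|\xi|^2.$$

For $C_0$ large, comparison with (6.13) forces $T_0H\,\Sigma(\xi)\ge1$.

Thus the symmetric convex set $\{T_0H\,\Sigma(\xi)<1,\ |\xi|\le T_0^{\delta-1/2}\}$ contains no nonzero point of $2\pi\mathcal L^*$. By Minkowski's first theorem its volume is at most $C/H$.

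Let $s_0$ be the least eigenvalue of $H\Sigma$. All eigenvalues are $\lesssim1$, so this volume is $\gtrsim T_0^{-k/2}\min(s_0^{-1/2},T_0^\delta)$. Therefore $\min(s_0^{-1/2},T_0^\delta)\lesssim1$. For $C_0$ large the minimum cannot be $T_0^\delta$, and we conclude that

$$\Sigma(\xi)\asymp|\xi|^2/H. \tag{6.14}$$

Define $\sigma^\kappa\Gamma$ as the image of the covariance $\Sigma$ under (6.9). Since $H^{-1-2/k}\asymp\sigma^\kappa$, the eigenvalues of $\Gamma$ lie in $[K^{-C},K^C]$.

#### 6.4.5 Proof of (2)

Fix $x$ and put

$$T=t/H,\qquad r=T^{(1-\delta)/2},\qquad\eta=L^2T^{-\delta/2}.$$

By taking the constant in (4.1) large, we ensure that $r\ge r_0$, that $t\Sigma\ge r^2\mathrm{Id}$, and that all terms $O_K(\eta)$ below are small. Let

$$f_n=p_n(x,\cdot),\qquad f^*=\Theta_{t\Sigma}\big(\Phi(\cdot)-\Phi(x)-t\alpha\big),\qquad\mathcal Z=\|\Theta_{t\Sigma}\|^2=\sum_\xi e^{-t\Sigma(\xi)}.$$

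Sums over $\xi$ run through $2\pi\mathcal L^*$.

By (6.9), the number of $\xi$ with $|\xi|\le u$ is $\asymp1+Hu^k$. With $\Xi=\{\xi:|\xi|\le T^{\delta-1/2}\}$ and (6.14), this gives

$$\mathcal Z\asymp1+HT^{-k/2},\qquad\#\Xi\lesssim T^{k\delta}\mathcal Z,\qquad\sum_{\xi\notin\Xi}e^{-r^2|\xi|^2/2}\lesssim\mathcal Z/T. \tag{6.15}$$

In particular the errors in (6.13), summed over $\Xi$, are $\lesssim L^2T^{-1/12}\mathcal Z\le\eta\mathcal Z$. We now estimate the three terms of $\|f_t-f^*\|^2$.

**Study of $\|f^*\|^2$.** By (6.12), $\|f^*\|^2=\mathcal Z(1+O_K(\eta))$ and $\int f^*=1+O_K(\eta)$.

**Study of $\langle f_t,f^*\rangle$.** By (6.10), (6.13) and (6.15),

$$\langle f_t,f^*\rangle=\sum_\xi e^{-t\Sigma(\xi)/2}\,\mathrm E_xe^{i\langle\xi,\zeta_t\rangle}=\mathcal Z(1+O_K(\eta)).$$

**Study of $\|f_t\|^2$.** For $n\ge1$, the sequence $\|f_n\|^2$ is nonincreasing and lies in $[1,C/\sigma]$. The time interval $[(1-T^{-\delta/2})t,\,t]$ contains at least $cT^{1-\delta/2}$ consecutive blocks of length $12H$. On one of them, $\log\|f_n\|^2$ drops by at most $CLT^{\delta/2-1}$.

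Apply Lemma 6.4 to the density at the start of that block. Let $n$ be the time in the block provided by (c). Then

$$r^2\mathcal D\le CLT^{-\delta/2}\|f_n\|^2\le C\eta\|f_n\|^2.$$

Write $\Theta=\Theta_{r^2\mathrm{Id}}$ and consider

$$\mathcal E=\iint\Theta\big(\Phi(y)-\Phi(y')\big)\big(f_n(y)-f_n(y')\big)^2dy\,dy'.$$

By (6.12), the integral of this kernel in either variable is $1+O_K(\eta)$. Use Lemma 6.4(c) to replace $f_n$ by a function of the level, and recall that each level has measure at most $K/H$. With Lemma 6.4(b) and (6.11), we get

$$\mathcal E\lesssim\mathcal D+\frac1{H^2}\sum_{|s|\le2H}\Theta(s\alpha)\,\omega(s)\lesssim\mathcal D+\frac{\mathcal D}H\sum_{|s|\le2H}\Theta(s\alpha)(1+|s\alpha|)^2\lesssim r^2\mathcal D.$$

For the last step, cover $[-2H,2H]$ by five windows of length $\max h_a$ and use (6.12).

Expanding the square in $\mathcal E$ now gives

$$(1-O_K(\eta))\|f_n\|^2\le\sum_\xi e^{-r^2|\xi|^2/2}\big|\mathrm E_xe^{i\langle\xi,\zeta_n\rangle}\big|^2\le\sum_\xi e^{-n\Sigma(\xi)}+O_K(\eta\mathcal Z).$$

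By Poisson summation, $n^{k/2}\sum_\xi e^{-n\Sigma(\xi)}$ increases with $n$. The last sum is thus at most $(t/n)^{k/2}\mathcal Z\le(1+C\eta)\mathcal Z$. Therefore

$$\|f_t\|^2\le\|f_n\|^2\le\mathcal Z(1+O_K(\eta)). \tag{6.16}$$

**Conclusion.** The three estimates give $\|f_t-f^*\|^2\lesssim\eta\mathcal Z$. For $u\ge1$ let

$$\mathcal A_u=\{y:\ |\Phi(y)-\Phi(x)-t\alpha|\le u\sqrt T\}.$$

By the coupling, (6.15) and (6.12),

$$|\mathcal A_u|\lesssim u^k/\mathcal Z,\qquad\int_{E\setminus\mathcal A_u}f^*\lesssim u^{-2}. \tag{6.17}$$

The Cauchy–Schwarz inequality on $\mathcal A_u$ yields

$$\int|f_t-f^*|=2\int(f^*-f_t)_++1-\int f^*\lesssim(u^k\eta)^{1/2}+u^{-2}+\eta.$$

With $u=\eta^{-1/(k+4)}$, this is $\lesssim\eta^{2/(k+4)}$. Under (4.1) it is at most $T^{-c}\le(t\sigma^{2/3})^{-c}$. Passing to $\mathbb T^k$ by (6.9) proves (2). ∎

### 6.5 Proof of Corollaries 4.1 and 4.2

If $\mathrm P_x(Y_t\in A)\ge1/2$, then $1/4\le|A|\,\|f_t\|^2$, so $|A|\gtrsim1/\mathcal Z$ by (6.16). Conversely, by (6.17) and Theorem 4.1, the set $\mathcal A_u$ with $u=K^C$ has probability at least $1/2$ and measure $\lesssim1/\mathcal Z$. Since $\mathcal Z\asymp1+(t\sigma^\kappa)^{-k/2}$, Corollary 4.1 follows.

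The inequality of Corollary 4.2 follows from Theorem 4.1 and the last relation in (6.12), after decreasing $c$. By the bounds on $\Gamma$, the integral $\int|\vartheta_{s\Gamma}-1|$ is close to $2$ for $s=K^{-C}$ and close to $0$ for $s=K^C$, if $C$ is large. As $\kappa>2/3$, both times $s\sigma^{-\kappa}$ satisfy (4.1) when $C_0$ is large. ∎

### 6.6 Proof of Theorem 5.1

Let $w(y)=b^{-1}W((x-y)/b)$, so that $\int w=1$. For $n\le M$, the Markov property and Lemma 6.3(b) give

$$\mathrm E\Big(\sum_{t<n}w(Y_t)\Big)^2\le2n\sup_y\mathrm E_y\sum_{t\le M}w(Y_t)\lesssim n\|W\|_\infty\Big(\frac1b+H\Big).$$

By Lemma 6.5(a), the same bound holds for the variance when $n>M$. It remains to divide by $n^2$ and use $H\le\sigma^{-2/3}$. ∎
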